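# Constant-Factor and Near-Optimal Sampling of Random Fields with Guaranteed Estimation Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot must measure a Gaussian random field with squared-exponential covariance so that the estimation error is below a tolerance throughout a convex environment. The known approximation ratios for this task diverge as the tolerance tightens, and they assume that distant points are uncorrelated. We remove both limitations. First, a local search uses at most an absolute constant times the minimum number of samples, for every tolerance, noise level and convex environment. Second, for every $\epsilon>0$ we compute a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}+5$, both for sample placement and for minimum-time tours. For fixed parameters, this takes time linear in the size of the environment.

## I. Introduction

A robot surveying soil or water pays for each measurement and for each metre it travels. Its operator wants the cheapest survey that makes the resulting map reliable everywhere. For a Gaussian random field, the estimation error depends only on the measurement locations, so such a survey can be planned in advance.

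Dutta, Wilde, Tokekar and Smith [1] studied this task for a squared-exponential field with variance $\sigma_0^2$, length scale $L$, noise variance $\sigma^2$ and error tolerance $\Delta$. Their algorithm HexCover has ratio $3r_{\max}^2/r_{\min}^2+\epsilon$ for the number of samples. Their tours have ratio $70.2\,r_{\max}/r_{\min}+\epsilon$. Here
$$r_{\max}^2=6L^2,\qquad r_{\min}^2=-L^2\log\big[(1-\Delta/\sigma_0^2)(1+\sigma^2/\sigma_0^2)\big].$$
These ratios grow without bound as $\Delta$ decreases, and are undefined once a single sample cannot meet the tolerance. The analysis also neglects correlations beyond $r_{\max}$ and makes an assumption about the boundary.

HexCover serves each point with one sample. Our algorithms use the joint effect of all samples, and we compare them with the optimum for the exact covariance.

*Related Work:* Suryan and Tokekar [2] formulated the placement and minimum-time problems. A necessary condition used in their analysis was refuted in [1]. Jakkala et al. [3], [4] treat non-stationary kernels and non-convex environments by set cover on finite candidate sets. Their logarithmic guarantee is relative to the best cover by single-sample regions, which can be far larger than the true optimum (Section IV-B). We know of no earlier ratio that is independent of the parameters, and of no approximation scheme for these problems.

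Exchanging points to increase a determinant is classical in experimental design [5], [6], and exchanges based on leave-one-out errors appear in [7]. For noise-free data, [8] and [9] bound sampling errors by widths using greedy and maximum-determinant designs. Our Lemma 2 is a bound of that type with noise. Such bounds lose a factor in the error, which we recover by contracting the optimal solution.

The ability of the Gaussian kernel to extrapolate from a small region is known [10], [11]. Our scheme borrows partitioning from [12], [13], exponential conjugation from Combes and Thomas [14], and the $\epsilon$-net argument from [15].

*Contributions:* We prove two main results, with no range or boundary assumption and no violation of the tolerance.

1. AddDrop approximates sample placement within an absolute constant (Theorem 1). Its ratio is also at most $22/(1-\Delta/\sigma_0^2)$.
2. BlockCover achieves cost $(1+\epsilon)\mathrm{OPT}+5$ for sample placement and for minimum-time tours, in units of one measurement (Theorem 2).

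We also observe that tour length alone has infimum zero under the exact covariance. This is why we charge for measurements, as [2] does.

## II. Preliminaries

We write $B(x,t)$ for a closed disc. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants.

### A. Convex Bodies & Sign Patterns

Given a planar convex body, take a diameter as the horizontal direction. Let its bounding box have width $a$ and height $b\le a$. The body contains a triangle of height at least $b/2$ based on the diameter. It therefore contains an axis-parallel $(a/4)\times(b/4)$ rectangle, which we call its *core*.

We use two published results.

**Fact 1** (Lassak [16]). Every planar convex body can be covered by four homothetic copies of itself with ratio $1/\sqrt2$.

**Fact 2** ([17]). Any $n$ real polynomials of degree at most $d$ in two variables take $O(n^2d^2)$ sign vectors in $\{-,0,+\}^n$.

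### B. The Gaussian Kernel

Let $k(x,y)=e^{-|x-y|^2/2}=\mathbb E\,e^{i\omega\cdot(x-y)}$, where $\omega$ is standard normal in $\mathbb R^2$. Let $H$ be its reproducing kernel Hilbert space and $\phi_x=k(x,\cdot)$. Then $\|\phi_x\|=1$ and $\|\phi_x-\phi_y\|\le|x-y|$. The norm is translation invariant, and by [18] the elements of $H$ are the functions
$$g(y)=e^{-|y|^2/2}q(y),\qquad q=\sum_\alpha q_\alpha y^\alpha,\qquad \|g\|^2=\sum_\alpha\alpha!\,q_\alpha^2<\infty. \tag{1}$$
If $q=\prod_{i=1}^n(u_i\cdot y)$ for unit vectors $u_i$, then $\|g\|^2$ is the permanent of their Gram matrix, so $\|g\|^2\le n!$.

We have $\mathbb E(\omega\cdot u)^{2j}\le2^jj!\,|u|^{2j}$. Hence every $g$ with $\|g\|\le1$ satisfies
$$\frac1{j!}\Big|\frac{d^j}{dt^j}g(y+tu)\Big|\le\Big(\frac{2e|u|^2}{j}\Big)^{j/2}\le e^{-j}\qquad\text{for } j\ge41|u|^2. \tag{2}$$

## III. Problem Formulation

We rescale so that $L=\sigma_0=1$. Thus $\sigma>0$ and $0<\Delta<1$. The environment $D\subset\mathbb R^2$ is compact and convex with non-empty interior, and its bounding box is $a\times b$ as above. Put
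$$N(t)=(1+a/t)(1+b/t).$$
A subset of $D$ with pairwise distances at least $t$ has $O(N(t))$ points.

A measurement set $S$ is a finite multiset. Let $C_S=(k(s,s'))_{s,s'\in S}+\sigma^2I$, let $\mathbf b_x=(k(x,s))_{s\in S}$, and let $M_S=\sum_{s\in S}\phi_s\otimes\phi_s$. The posterior covariance is
$$k_S(x,y)=k(x,y)-\mathbf b_x^\top C_S^{-1}\mathbf b_y=\langle\phi_x,(I+\sigma^{-2}M_S)^{-1}\phi_y\rangle.$$
The estimation error $f_x(S)=k_S(x,x)$ is non-increasing in $S$ and 2-Lipschitz in $x$. We call $S\subset D$ *feasible* if $f_x(S)\le\Delta$ for all $x\in D$.

With $E_S(g)=\|g\|^2+\sigma^{-2}\sum_{s\in S}g(s)^2$, the operator formula gives
$$f_x(S)=\max_{g\in H}\big(2g(x)-E_S(g)\big)=\Big(\min_{g(x)=1}E_S(g)\Big)^{-1}. \tag{3}$$
The maximum is attained at $g=k_S(x,\cdot)$, which has norm at most 1. Schur complements give
$$f_x(S\cup\{y\})=f_x(S)-\frac{k_S(x,y)^2}{\sigma^2+f_y(S)},\qquad \frac{\det C_{S\cup\{y\}}}{\det C_S}=\sigma^2+f_y(S). \tag{4}$$
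Since $C_S\succeq\sigma^2I$, every feasible $S$ satisfies
$$\sum_{s\in S}e^{-|x-s|^2}\ge\sigma^2(1-\Delta)\qquad\text{for all }x\in D. \tag{5}$$

**Problem 1** (Sample Placement). Find a feasible set $S^*$ of minimum size.

**Problem 2** (Minimum-Time Tour). Given $\kappa\ge0$, find a closed tour $T$ with feasible vertex set that minimizes $\operatorname{cost}(T)=|T|+\kappa\operatorname{len}(T)$.

Here a measurement takes unit time and $\kappa$ is the time to travel unit distance. We write OPT for the infimum of the cost. Problem 1 is the case $\kappa=0$.

Our outputs have maximum error strictly below $\Delta$. Repeated locations can therefore be perturbed, and the results also hold if locations must be distinct.

Running times count real arithmetic operations, including exponentials. We assume that the bounding box is given, and that one operation finds a point of $D$ in a given rectangle or reports that there is none.

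## IV. Solution Approach

Section IV-A explains why measurements must have a cost. Section IV-B gives the constant-factor algorithm, and Section IV-C gives the approximation scheme.

### A. Tours with Free Measurements

**Lemma 1** (Short Tours). For every $z\in D$ and $\delta>0$, there is a feasible tour of length at most $\delta$ inside $B(z,\delta)$.

*Proof.* Take infinitely many pairwise non-parallel segments in $D$ that start at $z$ and have total length at most $\delta/2$. Let $s_1,s_2,\dots$ be distinct points dense in their union. Each set $S_n=\{s_1,\dots,s_n\}$ has a tour of length at most $\delta$.

Suppose $f_x(S_n)\not\to0$ for some $x$. By (3), there are $g_n$ with $g_n(x)=1$ and $E_{S_n}(g_n)$ bounded. A weak subsequential limit $g$ has $g(x)=1$ and $\sum_ig(s_i)^2<\infty$. By continuity, $g$ vanishes on every segment. Each homogeneous term of its Taylor series at $z$ then vanishes on infinitely many lines. So $g=0$, a contradiction.

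By Dini's theorem, $f_x(S_n)\to0$ uniformly on $D$. ∎

Thus no finite ratio for length alone is possible under the exact covariance.

### B. AddDrop

HexCover is analysed as a set that is both a covering and a packing. We keep this idea, but measure separation by estimation error.

**Definition 1.** A set $S$ is *$\ell$-irredundant* if $f_s(S\setminus\{s\})\ge\ell$ for every $s\in S$, where one copy of $s$ is removed.

Subsets of an $\ell$-irredundant set are $\ell$-irredundant.

> **Algorithm 1: AddDrop**
>
> 1. Set $\xi=\Delta(1-\Delta)/400$ and $S=\emptyset$. Choose a finite set $X\subset D$ within distance $\xi/4$ of every point of $D$.
> 2. While some $s\in S$ has $f_s(S\setminus\{s\})<\Delta-2\xi$, remove one such $s$.
> 3. If some $x\in X$ has $f_x(S)>\Delta-\xi$, add $x$ to $S$ and go to Step 2.
> 4. Return $S$.

We first bound the size of an irredundant set by the trace of any operator that approximates its points.

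**Lemma 2** (Upper Bound). Let $S$ be $\ell$-irredundant. Let $\Pi$ be a finite-rank operator on $H$ with $0\preceq\Pi\preceq I$, and suppose that $\langle\phi_s,(I-\Pi)\phi_s\rangle\le\delta<\ell$ for all $s\in S$. Then
$$|S|\le\frac{\ell+\sqrt{\ell\delta}+\sigma^2}{\ell-\delta}\,\operatorname{tr}\Pi .$$

*Proof.* Let $m=|S|\ge1$. Write $M_S=\sum_{i=1}^m\lambda_ie_i\otimes e_i$ with orthonormal $e_i$, so that $C_S$ has eigenvalues $\sigma^2+\lambda_i$. Put $y_i=\langle e_i,(I-\Pi)e_i\rangle\in[0,1]$, and let $y$ be their mean. Then
$$m(1-y)\le\operatorname{tr}\Pi,\qquad \sum_iy_i\lambda_i=\operatorname{tr}\big(M_S(I-\Pi)\big)\le m\delta.$$
By (4), the diagonal entries of $C_S^{-1}$ are $1/(\sigma^2+f_s(S\setminus\{s\}))$. Hence $\operatorname{tr}C_S^{-1}\le m/(\sigma^2+\ell)$. The Cauchy–Schwarz inequality gives
$$(my)^2\le\sum_i\frac{y_i}{\sigma^2+\lambda_i}\cdot\sum_iy_i(\sigma^2+\lambda_i)\le\frac{m^2(y\sigma^2+\delta)}{\sigma^2+\ell}.$$
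With $t=\sqrt{\delta/\ell}$, this reads $\ell(y-t)(y+t)\le\sigma^2y(1-y)$. Since $y+t\ge(1+t)y$, we obtain
$$\ell(1+t)(y-t)\le\sigma^2(1-y),$$
which also holds trivially when $y\le t$. Substituting $y-t=(1-t)-(1-y)$ yields $\ell-\delta\le(1-y)(\ell+\sqrt{\ell\delta}+\sigma^2)$. Multiply by $m$. ∎

To apply this we need an error $\delta$ well below $\Delta$, whereas $S^*$ guarantees only $\Delta$. Contracting $S^*$ supplies the difference.

**Lemma 3** (Contraction). Let $S$ be feasible and let $\psi$ be a homothety of ratio $1/\sqrt2$. Let $S'$ consist of two copies of $\psi(S)$. Then $f_y(S')\le\Delta/(2-\Delta)$ for all $y\in\psi(D)$.

*Proof.* Let $x\in D$. Translating the two configurations separately, we may assume $x=\psi(x)=0$. Take $g(y)=e^{-|y|^2/2}q(y)$ in $H$ with $g(0)=1$, and put $\tilde g(y)=e^{-|y|^2/2}q(y/\sqrt2)$.

Then $\tilde g(0)=1$ and $|\tilde g(s)|\le|g(s/\sqrt2)|$. By (1), $\|\tilde g\|^2-1\le\frac12(\|g\|^2-1)$. Therefore
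$$E_{S'}(g)-1\ge2\big(E_S(\tilde g)-1\big)\ge2(1/\Delta-1).$$
Minimize over $g$ and use (3). ∎

This gain vanishes as $\Delta\to1$. For that range we use a geometric lower bound, which replaces the range assumption of [1]. Put
$$\theta=(1-\Delta)(1+\sigma^2),\qquad r=\sqrt{\log(e+1/\theta)}.$$

**Lemma 4** (Lower Bound). Every feasible $S$ satisfies $|S|\gtrsim(1+\theta)N(r)$.

*Proof.* Let $x$ be uniform in the core of $D$. Treating the two coordinates separately gives, for all $y$ and $t>0$,
$$\mathbb P\big(x\in B(y,t)\big)\lesssim1/N(t),\qquad \mathbb E\,e^{-|x-y|^2}\lesssim1/N(1).$$
If $\sigma\ge1$, the right side of (5) is at least $\theta/2$. When $\theta\ge2$ we have $\sigma\ge1$, so averaging (5) proves the lemma. It remains to prove $|S|\gtrsim N(r)$.

We use a covering argument in the style of Cartan's lemma. Let $p=\lceil r^2\rceil+4$ and $\rho=\sqrt{ep}$. Then $\rho\lesssim r$ and $14e^{-p}<\theta/2$. For an integer $j\ge1$, call a disc of radius $\rho\sqrt j$ *crowded* if it contains at least $j$ samples.

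Select disjoint crowded discs greedily, largest first. Their indices $j_i$ sum to at most $|S|$. After doubling their radii, they contain the centre of every crowded disc. So $x$ is such a centre with probability
$$\lesssim\sum_i1/N(2\rho\sqrt{j_i})\lesssim|S|/N(r).$$
It now suffices to show that every point of $D$ is such a centre.

Suppose some point is not, and move it to the origin. The samples, sorted by norm, satisfy $|s_j|>\rho\sqrt j$. If $\sigma\ge1$, then $\sum_je^{-|s_j|^2}\le2e^{-p}<\theta/2$, contradicting (5). If $\sigma<1$, define
$$g(y)=e^{-|y|^2/2}\prod_j\Big(1-\big(y\cdot s_j/|s_j|^2\big)^p\Big).$$
This function vanishes on $S$ and has $g(0)=1$. The part of degree $pm$ in the product contributes a component of norm at most
$$\sqrt{(pm)!}\;\rho^{-pm}\sum_{J\subset\mathbb N,\,|J|=m}\ \prod_{j\in J}j^{-p/2}.$$
Euler's product for the sine gives
$$\sum_{|J|=m}\prod_{j\in J}j^{-2}=\frac{\pi^{2m}}{(2m+1)!}\le\frac{(\pi^2/4)^m}{(m!)^2}.$$
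Since $\prod_{j\in J}j\ge m!$ and $p\ge4$, the sum with exponent $p/2$ is at most $(\pi^2/4)^m(m!)^{-p/2}$. Also $(pm)!\le p^{pm}(m!)^p$. So the squared norm of the component is at most $(7e^{-p})^m$.

The components are orthogonal, so $E_S(g)\le1+14e^{-p}$. By (3), $1-f_0(S)\le14e^{-p}<\theta/2\le1-\Delta$. This contradicts feasibility. ∎

**Theorem 1.** There is an absolute constant $C_0$ such that, for all $D$, $\sigma$ and $\Delta$, AddDrop is an $\alpha$-approximation algorithm for sample placement, where
$$\alpha=\min\Big\{C_0,\ \frac{14+8\min(1,\sigma^2/\Delta)}{1-\Delta}\Big\}.$$
It makes $O(|S^*|/\xi)$ additions and removals, and runs in time polynomial in $a$, $1/\xi$ and $|S^*|$.

*Proof.* Let $n=|S^*|$ and $\ell=\Delta-2\xi$. We first show that every $\ell$-irredundant $S\subset D$ has at most $\alpha n$ points.

*The explicit bound.* Put $\delta=\Delta/(2-\Delta)$ and $\mu=\min(1,\sigma^2/\Delta)$. Then $\Delta-\delta=(1-\Delta)\delta\ge200\xi$, so $\ell-\delta\ge0.99(1-\Delta)\delta$.

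Let $\psi(D)$ be one of the four copies in Fact 1. Form $S'$ from $S^*$ as in Lemma 3, and set $\Pi=I-(I+\sigma^{-2}M_{S'})^{-1}$. Then $\langle\phi_y,(I-\Pi)\phi_y\rangle=f_y(S')\le\delta$ on $\psi(D)$.

The rank of $\Pi$ is at most $n$, so $\operatorname{tr}\Pi\le n$. Since $S'\subset\psi(D)$, we also have
$$\sigma^2\operatorname{tr}\Pi=\sum_{s\in S'}f_s(S')\le2n\delta.$$
Lemma 2 and $\ell\le\Delta\le2\delta$ now give
$$|S\cap\psi(D)|\le\frac{(2+\sqrt2)\delta+\min(\sigma^2,2\delta)}{0.99(1-\Delta)\delta}\,n\le\frac{2+\sqrt2+2\mu}{0.99(1-\Delta)}\,n.$$
Summing over the four copies gives $|S|\le(14+8\mu)n/(1-\Delta)$.

*The absolute bound.* For $\Delta\le1/2$, the explicit ratio is at most 44. Let $\Delta>1/2$, and note that $1-\ell\le1.01(1-\Delta)\le0.51$. Suppose $m\ge1$ other samples lie within distance $h$ of some $s\in S$. Predicting the field at $s$ from their mean shows that
$$e^{-h^2}\le(1-\ell)(1+\sigma^2/m).$$

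- If $\theta\le1/3$, take $m=1$. Then $e^{-h^2}\le1.01\theta$, so all pairwise distances are $\gtrsim r$. Hence $|S|\lesssim N(r)$.
- If $\theta>1/3$, take $h=1/2$. Then $m\le4\theta$, so $|S|\lesssim(1+\theta)N(1)$. In this case $r\lesssim1$.

In both cases Lemma 4 gives $|S|\lesssim n$.

*Termination.* Points are added only to $\ell$-irredundant sets, so $|S|\le\alpha n+1$ throughout. Consider
$$\Psi(S)=\log\det C_S-|S|\log(\sigma^2+\Delta-3\xi/2),\qquad\Psi(\emptyset)=0.$$
By (4), each addition or removal increases $\Psi$ by at least $\xi/(2(\sigma^2+\Delta))$. Hadamard's inequality $\det C_S\le(1+\sigma^2)^{|S|}$ gives $\Psi(S)\le2|S|/(\sigma^2+\Delta)$. So there are at most $4(\alpha n+1)/\xi$ steps. Each takes polynomial time, since a grid gives $|X|\lesssim N(\xi)$.

The output is $\ell$-irredundant. By the Lipschitz property, its error on $D$ is at most $\Delta-\xi/2$. ∎

Divide the plane into half-open unit squares, called *cells*. Lemma 2 also shows that one cell needs few samples.

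**Lemma 5** (One Cell). For each cell $c$ meeting $D$, there is $P_c\subset D\cap c$ such that $f_x(P_c)\le\Delta/2$ on $D\cap c$ and
$$|P_c|\lesssim(1+\sigma^2/\Delta)\log^2(2/\Delta).$$

*Proof.* Let $j=\max(21,\lceil\log(8/\Delta)\rceil)$. Let $I-\Pi$ be the orthogonal projection onto the functions whose derivatives of order less than $j$ vanish at the centre of $c$. Then $\operatorname{tr}\Pi\le j^2$. Taylor's theorem and (2) give $\langle\phi_x,(I-\Pi)\phi_x\rangle\le e^{-2j}\le\Delta/8$ on $c$.

By Lemma 2, every $\Delta/4$-irredundant subset of $c$ obeys the stated size bound. Run AddDrop on $D\cap c$ with tolerance $\Delta/2$. It terminates by the same potential argument, and its output is $\Delta/4$-irredundant. ∎

*Remark.* Let $D$ be a square of side $1/2$, let $\sigma^2=\Delta/2$, and let $\Delta\to0$. Any cover by discs of radius $r_{\min}$ needs $\gtrsim1/\Delta$ samples, while $|S^*|\lesssim\log^2(1/\Delta)$. So the ratio of the single-sample covering methods [1], [3] is itself unbounded, and no sharper analysis of them could give Theorem 1.

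### C. BlockCover

We now solve large blocks separately and join the solutions. The obstacle is that an optimal solution may meet the tolerance with equality, so ignoring even one distant sample can make it infeasible. We show that a few extra samples create a margin, and that this margin exceeds the influence of all distant samples.

Fix $0<\epsilon\le1$ and set
$$\beta=\frac1\epsilon+\kappa+\frac{\sigma^2}{\Delta}+\log\frac{1+\sigma^{-2}}{\Delta(1-\Delta)},$$
$$R=\lceil C_1\beta^2\rceil,\qquad\eta=e^{-R^6},\qquad w=R^7,\qquad W=w^8.$$
Here $C_1$ is a sufficiently large absolute constant, and no implied constant depends on it. Each of $\sigma^2$, $\Delta$ and $1-\Delta$ is at least $e^{-\beta}$, and $\sigma^2\le\beta$. Lemmas 4 and 5 give
$$(1+a)(1+b)\lesssim\beta|S^*|\le\beta\,\mathrm{OPT},\qquad|P_c|\lesssim\beta^3. \tag{6}$$

> **Algorithm 2: BlockCover**
>
> 1. Cut the bounding box into congruent blocks, in $\lceil a/W\rceil$ columns and $\lceil b/W\rceil$ rows.
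> 2. Form $X$ by taking one point of $D$ from each square of a grid of mesh $\eta^2$ that meets $D$.
> 3. For each block $Q$, call a multiset $S_Q$ *admissible* if it consists of at most $w^{21}$ points of $X$ within distance $w+2$ of $Q$, and $f_x(S_Q)\le\Delta-\eta/2$ for all $x\in X$ within distance 1 of $Q$.
> 4. By enumeration, find for each $Q$ an admissible $S_Q$ and a closed walk through it that minimize $|S_Q|+\kappa\cdot\text{length}$. If there are several blocks, the walk must also visit the corners of $Q$.
> 5. Merge the walks at their shared corners, shortcut the corners, and return the resulting tour.

The first lemma creates the margin.

**Lemma 6** (Five Samples). Let $S$ be feasible and $s\in D$. There is a multiset $Y$ of five points in $D\cap B(s,4/R)$ such that $f_x(S\cup Y)\le\Delta-2\eta$ for all $x\in D\cap B(s,2R)$.

*Proof.* Let $K=D\cap B(s,2R)$, and use affine coordinates in which the bounding box of $K$ is $[0,1]^2$. Shrink the core of $K$ towards $s$ by the factor $R^{-2}$. The result lies in $D\cap B(s,4/R)$, and in these coordinates it is a square of side $1/(4R^2)$. Place in it an $m\times m$ grid $G$ with spacing $h=1/(4R^2m)$, where $m=R^{31}$.

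Call $x\in K$ *active* if $f_x(S)\ge\Delta/2$. The other points already satisfy the conclusion.

*Most grid points are correlated with an active point.* Fix an active $x$ and let $g=k_S(x,\cdot)$. Consider a horizontal or vertical segment across the box, parametrized by $[0,1]$. Its true length is at most $4R$, so (2) applies for every $j\ge R^3$.

We claim that if $|g|\ge2e^{-j}$ somewhere on the segment, then fewer than $j$ of any $h$-separated points on it have $|g|\le h^{2j}$. Otherwise, interpolate $g$ at $j$ such points. The Lagrange basis polynomials are bounded by $h^{1-j}$ and the remainder by $e^{-j}$. So $|g|\le jh^{j+1}+e^{-j}<2e^{-j}$ on the whole segment, a contradiction.

Apply the claim with $j=R^3$ to the horizontal segment through $x$, where $g(x)\ge\Delta/2$. All but $R^3$ of the vertical grid lines then contain a point of the box with $|g|>h^{2R^3}\ge2e^{-R^4}$. Apply the claim to these lines with $j=R^4$. Put $\zeta=e^{-R^5}$ and note that $h^{2R^4}\ge3\zeta$. We conclude that
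$$\#\{y\in G:|k_S(x,y)|\le3\zeta\}\le2R^4m. \tag{7}$$

*There are few exceptional sets.* For $y\in G$, let $p_y$ be the Taylor polynomial of $k_S(\cdot,y)$ at $s$ of degree $R^5-1$. By (2), its error on $K$ is at most $\zeta$. Define
$$G_x=\{y\in G:p_y(x)^2\le4\zeta^2\}.$$
By (7), $|G_x|\le2R^4m$ for active $x$. By Fact 2, there are $O(m^4R^{10})$ distinct sets $G_x$.

Choose five points of $G$ independently and uniformly. The probability that they all lie in $G_x$ for some active $x$ is
$$\lesssim m^4R^{10}(2R^4/m)^5\lesssim1/R,$$
which is less than 1. So some choice $Y$ contains, for each active $x$, a point $y\notin G_x$. This point has $|k_S(x,y)|>\zeta$. By (4), adding it lowers the error at $x$ by at least $\zeta^2/(1+\sigma^2)\ge2\eta$. ∎

The next lemma controls distant samples. It needs no separation between the measurement locations.

**Lemma 7** (Decay). Let $A$ have $n$ points and let $\Lambda=\log(e+8n/\sigma^2)$. Then for all $x,y$,
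$$|k_A(x,y)|\le\exp\big(\Lambda-|x-y|/\sqrt\Lambda\big).$$

*Proof.* Let $v$ have length $\Lambda^{-1/2}\le1$ and point in the direction of $x-y$. Define
$$\tilde k(s,t)=e^{v\cdot(s-t)}k(s,t)=e^{|v|^2/2}e^{-|s-t-v|^2/2}\in(0,2].$$
Let $\tilde K$ be its matrix on $A$. For a real unit vector $u$,
$$u^\top\tilde Ku=e^{|v|^2/2}\,\mathbb E\Big[\cos(\omega\cdot v)\Big|\sum_{s\in A}u_se^{i\omega\cdot s}\Big|^2\Big]\ge-2n\,\mathbb P\big(|\omega\cdot v|>\pi/2\big).$$
The probability is at most $2e^{-\pi^2\Lambda/8}\le2e^{-\Lambda}$, so $u^\top\tilde Ku\ge-\sigma^2/2$. Hence $\tilde C=\tilde K+\sigma^2I$ satisfies $\|\tilde C^{-1}\|\le2/\sigma^2$.

The matrix $\tilde C$ is the conjugate of $C_A$ by $\operatorname{diag}(e^{v\cdot s})$. Therefore
$$e^{v\cdot(x-y)}k_A(x,y)=\tilde k(x,y)-\sum_{s,t\in A}\tilde k(x,s)\,(\tilde C^{-1})_{st}\,\tilde k(t,y).$$
The right side has absolute value at most $2+8n/\sigma^2\le e^\Lambda$. ∎

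Together, the two lemmas let us replace any solution by one whose feasibility can be checked locally.

**Lemma 8** (Local Solutions). For every feasible tour $T$, there is a tour $T'$ in $D$ such that:

1. $\operatorname{cost}(T')\le(1+\epsilon/3)\operatorname{cost}(T)+5$;
2. every cell contains at most $2w^4$ vertices of $T'$;
3. $f_x(T'\cap B(x,w))\le\Delta-\eta$ for all $x\in D$.

*Proof.* *Adding a margin.* Choose a maximal set of vertices of $T$ with pairwise distances greater than $R$, and call them anchors. If $a\le R$, there is one anchor. Otherwise, by (6), their number is $\lesssim N(R)\lesssim\beta|T|/R$.

At each anchor, insert the five points given by Lemma 6 for $S=T$. This costs at most $5+40\kappa/R$ per anchor. The resulting tour $T_1$ has additional cost at most $5+O(\beta|T|/R)\le5+\epsilon|T|/3$.

*Removing dense clusters.* Let $m_c$ be the number of vertices of $T_1$ in cell $c$. Call $c$ *heavy* if $m_c>w^4$. Call a cell meeting $D$ *refilled* if it lies within distance $m_c^{1/4}$ of some heavy cell $c$.

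For each refilled cell $c'$, insert $P_{c'}$ once, by detours from a vertex in such a heavy cell. Then delete all vertices of $T_1$ in heavy cells. Call the result $T'$.

A heavy cell $c$ accounts for $O(\beta^3m_c^{1/2})$ insertions, each costing $O(\beta m_c^{1/4})$. Their total cost is $O(\beta^4m_c^{3/4})$. Since $m_c^{1/4}>w$, this is less than the $m_c$ saved by the deletions. This proves (1) of the lemma, and (2) holds by construction.

*Checking the error.* If $x$ lies in a refilled cell, property 3 follows from Lemma 5. Otherwise, every heavy cell $c$ has $\operatorname{dist}(x,c)>m_c^{1/4}>w$. Hence $A=T_1\cap B(x,w)$ is contained in $T'$, and
$$|T_1\cap B(x,t)|\lesssim(w+t)^6\qquad\text{for all }t\ge0. \tag{8}$$

Some vertex of $T$ is within distance $R$ of $x$. If not, (5) and (8) would give $e^{-2\beta}\lesssim w^6e^{-R^2}$, which is false. So $x$ is within $2R$ of an anchor, and $f_x(T_1)\le\Delta-2\eta$.

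By (8), Lemma 7 applies to $A$ with $\Lambda\le R$. Using $g=k_A(x,\cdot)$ in (3) for the set $T_1$ gives
$$f_x(A)-f_x(T_1)\le\sigma^{-2}\sum_{s\in T_1\setminus A}k_A(x,s)^2\lesssim e^{3R}\sum_{j\ge w}j^6e^{-2j/\sqrt R}.$$
Since $w/\sqrt R=R^{13/2}$, the difference is at most $\eta$. So $f_x(A)\le\Delta-\eta$. ∎

**Theorem 2.** For every $D$, $\sigma$, $\Delta$, $\kappa\ge0$ and $0<\epsilon\le1$, BlockCover returns a feasible tour of cost at most
$$(1+\epsilon)\,\mathrm{OPT}+5$$
in time $2^{\beta^{O(1)}}(1+a)(1+b)$. In particular, for $\kappa=0$ it returns at most $(1+\epsilon)|S^*|+5$ samples.

*Proof.* *Time and feasibility.* There are at most $(1+a)(1+b)$ blocks. Each has $e^{O(R^6)}$ candidate and test points, and we enumerate sequences of length at most $w^{21}+4$. This gives the running time.

Every point of $D$ lies in a block and is within $2\eta^2$ of $X$. So the output has error at most $\Delta-\eta/2+4\eta^2<\Delta$.

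*Admissible sets exist.* Let $T$ be any feasible tour, and take $T'$ from Lemma 8. Let $A_Q$ consist of the vertices of $T'$ within distance $w+1$ of $Q$. Then $|A_Q|\lesssim w^4W^2$, so $|A_Q|\le w^{21}$. Also $f_x(A_Q)\le\Delta-\eta$ for all $x\in D$ within distance 1 of $Q$.

Move each point of $A_Q$ to a nearest point of $X$. The operator $M_{A_Q}$ changes in norm by at most $4\eta^2w^{21}$. So every error changes by at most $4\eta^2w^{21}/\sigma^2\le\eta/2$, and the rounded set is admissible. Rounding raises the cost of a walk by at most $4\kappa\eta^2w^{21}\le\epsilon/3$. Since $\mathrm{OPT}\ge1$, this proves the theorem when there is one block.

*Several blocks.* Now $a>W$. By property 3 of Lemma 8, each end of the diameter is within $w$ of a vertex of $T'$. Adding length at most $4w$ turns $T'$ into a closed polygonal curve $\Gamma\subset D$ through both ends.

Let $b'$ be the block height. Define the *frame* $F$ of a block $Q$ to be its whole boundary if there are several rows, and its two vertical sides if there is one row. In both cases $F$ has length $O(b')$, and $\Gamma$ can leave $Q$ only through $F$. The sets $Q\setminus F$ are pairwise disjoint.

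The curve $\Gamma$ is not contained in $Q\setminus F$, so it meets this set in arcs with both ends on $F$. The arcs and $F$ together are connected, and each component of $F$ carries an even number of arc ends. This is immediate when $F$ is connected. With one row, it holds because $\Gamma$ crosses between the two sides of $Q$ a positive even number of times.

Take the arcs and two copies of $F$. On each component of $F$, pair consecutive arc ends and add the piece of $F$ between each pair. The resulting multigraph is connected and has even degrees.

The points of $A_Q$ outside $Q\setminus F$ are within $w+1$ of $F$, so there are $O(w^5(w+b'))$ of them. Attach each to $F$ by a doubled segment. An Euler tour then visits $A_Q$ and the corners of $Q$. After shortcutting and rounding, its cost exceeds that of the samples and length of $\Gamma$ in $Q\setminus F$ by $O(\beta w^6(w+b'))$.

The sum of $w+b'$ over all blocks is $O((a/W)(w+b))$. By (6), the total excess over $\operatorname{cost}(T')$, including the term $4\kappa w$, is
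$$\lesssim\frac{\beta w^7a(1+b)}{W}\lesssim\frac{\beta^2}{w}\,\mathrm{OPT}.$$
This is at most $\epsilon\,\mathrm{OPT}/3$. The algorithm does at least as well in each block, and Step 5 does not increase the cost. Take the infimum over $T$. ∎

The ratio is at most $1+2\epsilon$ whenever $\mathrm{OPT}\ge5/\epsilon$. By Lemma 4, this holds once the diameter exceeds a constant times $r/\epsilon$, however thin the environment is.

## V. Comparison of Guarantees

We evaluate the proved sample placement bounds at the parameters used in [1], namely $\sigma_0=12.87$ and $\sigma^2=0.0361$. The first three tolerances are those of [1]. The entries are rounded worst-case ratios, and we report no simulations.

| $\Delta/\sigma_0^2$ | HexCover [1], under its assumptions | AddDrop |
|---|---|---|
| 0.3 | 50.5 | 20.0 |
| 0.2 | 80.7 | 17.5 |
| 0.1 | 171.2 | 15.6 |
| 0.01 | 1831 | 14.3 |

In every row, BlockCover guarantees $(1+\epsilon)|S^*|+5$ samples. Its running-time constants are very large, so Theorem 2 is a statement about approximability and does not give a practical planner.

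## VI. Conclusions & Future Directions

Under the exact squared-exponential covariance, sample placement in a convex environment can be approximated within an absolute constant for all parameters. Sample placement and minimum-time tours can also be approximated within a factor $1+\epsilon$, up to the cost of five measurements.

Two questions remain open. One is whether the additive five can be removed. The other is whether a scheme can run in time polynomial in $1/\Delta$, as AddDrop does.
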